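# A Short Proof That Stochastic Bandits Are Robust to Strategic Manipulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Parkes and Xu (2020) showed that UCB, $\varepsilon$-Greedy and Thompson Sampling have regret $O(\max\{B,K\ln T\})$ when the suboptimal arms adaptively alter their rewards with total budget $B$. We give a short, self-contained proof with explicit constants. We count the rounds in which an arm is pulled although another arm has a clearly higher mean, where both means include the manipulation. The bound on this count involves no budgets, and it yields both the regret upper bound and the matching lower bound in $B$. For Thompson Sampling, a single change of variables replaces the difficult step of earlier analyses. The only concentration inequality we use is the Chernoff bound. We also show that two of the original upper bounds need corrected hypotheses.

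## 1. Introduction

A platform that ranks sellers with a bandit algorithm learns from feedback that the sellers can influence. A seller may, for instance, pay for better ratings with discounts until its promotional budget runs out. Feng, Parkes and Xu (2020), henceforth FPX, model the platform as a *principal* and the sellers as *arms* with budgets. Their main theorem says that, for three classical algorithms, the damage is at most linear in the budgets.

Their proof reopens the analysis of each algorithm and carries the budgets through it. For $\varepsilon$-Greedy it imports an estimate of Auer et al. (2002). For Thompson Sampling (TS) it imports two results of Agrawal and Goyal (2017), adapts a third, and adds a fourth lemma. The lower bounds take three more analyses. We ask:

> *Can the budgets be separated from the analysis of the algorithms, and can what remains be proved briefly from first principles?*

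### 1.1 Our Results and Implications

**Results.** Let $B_i$ and $\Delta_i$ be the budget and gap of a suboptimal arm $i$, and let rewards be $\sigma$-sub-Gaussian. Under arbitrary adaptive manipulation, arm $i$ contributes at most the following to the regret. Here $c$ is the exploration constant of $\varepsilon$-Greedy.

| Principal | FPX | This paper |
|---|---|---|
| UCB | $\max\{3B_i,\frac{81\sigma^2\ln T}{\Delta_i}\}+3\Delta_i$ | $\max\{3B_i,\frac{81\sigma^2\ln T}{\Delta_i}\}+2\Delta_i$ |
| $\varepsilon$-Greedy | $3B_i+O(\frac{\ln T}{\Delta_i})$ | $3B_i+\Delta_i(c\ln T+4c^2K)$ |
| TS | $\max\{6B_i,\frac{72\sigma^2\ln T}{\Delta_i}\}+O(\frac{\ln T}{\Delta_i})$ | $3B_i+\frac{54(1+\ln T)}{\Delta_i}+\Delta_i$ |

The proof is simpler in two ways. First, the budgets enter only through a counting argument shared by all three algorithms (Lemma 2.2). Second, the hard part of the TS analysis reduces to the inequality
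$$\frac{1-\Phi(x)}{\Phi(x)}\le 2\int_0^\infty \lambda e^{-\lambda x-\lambda^2/2}\,d\lambda\qquad(x\in\mathbb R),\tag{1}$$
where $\Phi$ is the standard normal distribution function. When $x$ is random, the definition of a sub-Gaussian variable immediately bounds the expectation of the right side. There is no need to distinguish small from large samples, or good from bad empirical means.

Two hypotheses in FPX must be corrected. Appendix B shows that regret can otherwise be polynomial in $T$, even with zero budgets.

- Their TS samples with variance $1/n$ after $n$ pulls. This requires $\sigma\le1$, which the table assumes. We treat variance $v^2/n$ for every $v\ge\sigma$.
- Their Theorem 4.1 prints $36\sigma^2/\underline\Delta$ in the definition of $c$, where $\underline\Delta$ is the smallest gap. The gap must be squared, as it is in their own proof (Lemma C.1).

**Implications.** Exchanging the roles of two arms in the count gives the lower bounds in $B$ for all three algorithms, with no further probability estimates. With zero budgets, we obtain a short proof of logarithmic regret for Gaussian TS on all sub-Gaussian rewards, including the boundary case $v=\sigma$.

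### 1.2 Additional Related Work

The thresholds $3B_i/\Delta_i$ and $B_i/(2\Delta_i)$ come from FPX, who also reuse some TS estimates with the arms exchanged. Our UCB argument is the standard one of Auer et al. (2002). The idea of counting only exploration samples in $\varepsilon$-Greedy is also theirs. We replace their use of Bernstein's inequality by a telescoping product.

For TS, charging a bad round to a pull of the better arm, weighted by its odds of sampling too low, is due to Agrawal and Goyal (2017). We use the streamlined form in Lattimore and Szepesvári (2020, Theorem 36.2) and Kveton et al. (2019). Those general theorems leave the expected odds to be bounded, which is the laborious step.

For rewards in $[0,1]$, Agrawal and Goyal bound the odds separately for small and large samples. Hu et al. (2024) keep both regimes and reduce the leading regret constant to $1270$. Jin et al. (2021) treat sub-Gaussian rewards with an inflated sampling variance. Jin et al. (2022) treat Gaussian rewards by combining anti-concentration with a lower confidence bound. These works also obtain worst-case guarantees that we do not pursue. Averaging $e^{-\lambda x-\lambda^2/2}$ over $\lambda$ is the classical method of mixtures (Robbins, 1970), but we know of no earlier use of (1).

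Esmaeili et al. (2025) obtain a sharper dependence on manipulation for UCB and $\varepsilon$-Greedy in a related model. Unified analyses without manipulation are given by Baudry et al. (2023), for a class that includes a modified TS, and by Krishnamurthy (2025), for a class that excludes TS.

## 2. The Model: Budgeted Manipulation and Apparent Means

There are $K\ge2$ arms and $T\ge K$ rounds. A random variable $Y$ has *variance proxy* $V$ if $\mathbb E e^{\lambda Y}\le e^{\lambda^2V/2}$ for all real $\lambda$. Proxies add over independent summands, and the Chernoff bound gives
$$\mathbb P(Y\ge x),\ \mathbb P(Y\le -x)\ \le\ e^{-x^2/(2V)}\qquad(x\ge0).\tag{2}$$

We draw all true rewards independently in advance. The $s$-th pull of arm $k$ yields $X_{k,s}$, and $X_{k,s}-\mu_k$ has variance proxy $\sigma^2>0$. Hence the error
$$\xi_{k,s}=\frac{X_{k,1}+\dots+X_{k,s}}{s}-\mu_k$$
has variance proxy $\sigma^2/s$, whatever the arms do.

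Let $i^*$ be the unique best arm, $\Delta_i=\mu_{i^*}-\mu_i$, and $\underline\Delta=\min_{i\ne i^*}\Delta_i$. Write $I_t$ for the arm pulled in round $t$, and $n_k(t)$ for the number of pulls of $k$ through round $t$. The regret is the expectation of $R(T)=\sum_{i\neq i^*}\Delta_in_i(T)$.

A pulled arm adds an amount of its choice to its reward, and the principal sees only the sum. The absolute values of arm $k$'s additions total at most $B_k$. Each addition may depend on everything that has happened so far, including the current reward. As in FPX, $B_{i^*}=0$. Let $B=\sum_kB_k$, and let $\beta_k(t)$ be the sum of arm $k$'s additions through round $t$.

Each principal pulls every arm once in the first $K$ rounds. For $t>K$, put $s=n_k(t-1)$ and define the *apparent mean* and the *score* of arm $k$ by
$$m_k(t)=\mu_k+\frac{\beta_k(t-1)}{s},\qquad \theta_k(t)=m_k(t)+\xi_{k,s}+\frac{w_{k,t}}{\sqrt s}.$$
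Thus $m_k(t)+\xi_{k,s}$ is the average reward that the principal has observed. The principal pulls an arm of highest score, with the following choices of $w_{k,t}$.

- **UCB:** $w_{k,t}=3\sigma\sqrt{\ln T}$, or $3\sigma\sqrt{\ln t}$ in the anytime version.
- **$\varepsilon$-Greedy:** $w_{k,t}=0$. Independently, with probability $\varepsilon_t=\min\{1,cK/t\}$, the principal instead *explores* by pulling a uniformly random arm.
- **TS:** $w_{k,t}=vZ_{k,t}$, where the $Z_{k,t}$ are fresh independent standard normals. FPX take $v=1$.

### 2.1 Upsets

**Definition 2.1.** Fix distinct arms $j,k$, a level $y\in\mathbb R$ and a margin $\delta>0$. A round $K<t\le T$ is an *upset* if
$$I_t=k,\qquad m_k(t)\le y-\delta,\qquad m_j(t)\ge y+\delta.$$
The principal is *$(L,D)$-accurate at margin $\delta$* if, for all $j,k,y$ and all strategies, the expected number of upsets with $n_k(t-1)\ge L$ is at most $D$.

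We repeatedly use the fact that different pulls of arm $k$ occur at different values of $n_k(t-1)$.

**Lemma 2.2.** *Let $i\neq i^*$. If the principal is $(L,D)$-accurate at margin $\Delta_i/3$, then under any strategies*
$$\mathbb E[n_i(T)]\le\max\{3B_i/\Delta_i,\,L\}+1+D.$$

*Proof.* Let $\ell$ denote the maximum. After the initial pull, at most $\ell$ pulls of $i$ have $n_i(t-1)<\ell$. At every other pull, $n_i(t-1)\ge L$ and $m_i(t)\le\mu_i+\Delta_i/3$, while $m_{i^*}(t)=\mu_{i^*}$. Such a pull is an upset for $(j,k)=(i^*,i)$ and $y=\mu_{i^*}-\Delta_i/3$. ∎

The same proof applies if the best arm may raise its rewards, since only $m_{i^*}(t)\ge\mu_{i^*}$ is needed.

## 3. UCB Withstands Manipulation

We first bound the regret under arbitrary strategies, and then show that the dependence on $B$ is attained in equilibrium.

### 3.1 Upper Bound for a UCB Principal

**Theorem 3.1.** *Under any strategies, both versions of UCB satisfy*
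$$\mathbb E[R(T)]\le\sum_{i\ne i^*}\Big[\max\Big\{3B_i,\frac{81\sigma^2\ln T}{\Delta_i}\Big\}+2\Delta_i\Big].$$

The theorem follows from Lemma 2.2 and the next lemma with $\delta=\Delta_i/3$.

**Lemma 3.2.** *UCB is $(9\sigma^2\ln T/\delta^2,\ 1/K)$-accurate at every margin $\delta$.*

*Proof.* Fix $t>K$ and write $w$ for the common value of the $w_{k,t}$. By (2), with probability at least $1-2t\cdot t^{-9/2}$, we have $\xi_{j,s}>-w/\sqrt s$ and $\xi_{k,s}<w/\sqrt s$ for all $s<t$. On this event, an upset with $n_k(t-1)\ge 9\sigma^2\ln T/\delta^2$ would give
$$\theta_k(t)<m_k(t)+2\delta\le m_j(t)<\theta_j(t),$$
which contradicts $I_t=k$. Finally, $\sum_{t>K}2t^{-7/2}\le\frac45K^{-5/2}\le 1/K$. ∎

### 3.2 A Matching Lower Bound at Equilibrium

Under the *lump sum investing* (LSI) strategy of FPX, an arm adds its whole remaining budget at its next pull. The following result of theirs makes LSI a dominant strategy in every subgame. Appendix A gives a condensed version of their proof.

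**Theorem 3.3** (FPX). *Let the principal run the $\ln T$ version of UCB with a fixed tie-breaking order. Suppose each arm's additions depend only on its own sequence of rewards and earlier additions. After any history, and for every realization of the rewards, an arm that switches to LSI receives at least as many pulls as it would have otherwise.*

**Theorem 3.4.** *If all arms play LSI, then UCB satisfies*
$$\mathbb E[R(T)]\ge\min\{B/2,\ \underline\Delta T\}-\frac{81\sigma^2\ln T}{\underline\Delta}-2\underline\Delta.$$

FPX state the leading term as $\underline\Delta\sum_{i\neq i^*}B_i/(2\Delta_i)$. Ours is at least as large whenever $\sum_{i\neq i^*}B_i/(2\Delta_i)\le T$. Some such restriction is needed, because $R(T)\le T\max_i\Delta_i$ for all budgets. We do not revisit the classical $\Omega(K\ln T)$ bound that FPX quote, or their extension of the lower bound to capped feedback.

Theorem 3.4 follows from Lemma 3.2 and this counterpart of Lemma 2.2.

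**Lemma 3.5.** *Suppose the principal is $(L_i,D_i)$-accurate at margin $\Delta_i/3$ for each $i\ne i^*$. If all arms play LSI, then*
$$\mathbb E[R(T)]\ge\min\{B/2,\ \underline\Delta T\}-\underline\Delta\Big(1+\max_{i\ne i^*}L_i+\sum_{i\ne i^*}D_i\Big).$$

*Proof.* Let $U_i$ count the upsets for $(j,k)=(i,i^*)$ and $y=\mu_{i^*}+\Delta_i/3$ that have $n_{i^*}(t-1)\ge L_i$.

If $n_i(T)\ge B_i/(2\Delta_i)$ for all $i\neq i^*$, then $R(T)\ge B/2$. Otherwise some $i$ has $m_i(t)\ge\mu_i+2\Delta_i=\mu_{i^*}+\Delta_i$ for all $K<t\le T$. Every pull of $i^*$ after the first is then an upset, so $R(T)\ge\underline\Delta(T-1-L_i-U_i)$.

In both cases $R(T)\ge\min\{B/2,\underline\Delta T\}-\underline\Delta(1+\max_iL_i+\sum_iU_i)$. Take expectations. ∎

## 4. $\varepsilon$-Greedy and Thompson Sampling Withstand Manipulation

By Lemmas 2.2 and 3.5, it remains to count upsets for the two randomized algorithms.

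### 4.1 Upper Bound for an $\varepsilon$-Greedy Principal

**Theorem 4.1.** *Let $c\ge\max\{20,36\sigma^2/\underline\Delta^2\}$. Under any strategies, $\varepsilon$-Greedy satisfies*
$$\mathbb E[R(T)]\le\sum_{i\ne i^*}\big[3B_i+\Delta_i(c\ln T+4c^2K)\big].$$

The coefficient of $\ln T$ cannot be improved, since exploration alone pulls each arm $c\ln T-O(1)$ times in expectation. The $O(\ln T/\Delta_i)$ term of FPX also depends on $c$ and $K$: their proof gives a coefficient of at least $\Delta_ic^2K$. The theorem follows from Lemma 2.2 and the next lemma.

**Lemma 4.2.** *If $c\ge\max\{20,4\sigma^2/\delta^2\}$, then $\varepsilon$-Greedy is $(0,\ c\ln T+3c^2K)$-accurate at margin $\delta$.*

*Proof.* Put $\rho=1-\frac{3}{2c}$, so that $e^{-2/c}\le\rho$. By (2), each of the events $\xi_{k,s}\ge\delta$ and $\xi_{j,s}\le-\delta$ has probability at most $\rho^s$. Every upset falls into one of three cases, since otherwise the principal would follow the scores with $\theta_k(t)<y<\theta_j(t)$.

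*Case 1: exploration selects $k$.* The expected number of such rounds is at most $\sum_{K<t\le T}c/t\le c\ln T$.

*Case 2: $k$ is pulled and $\xi_{k,n_k(t-1)}\ge\delta$.* The expected number is at most $\sum_{s\ge1}\rho^s\le2c/3$.

*Case 3: $\xi_{j,n_j(t-1)}\le-\delta$.* Let $N_t$ count the exploration pulls of $j$ through round $t\ge K$. It is independent of the rewards, and $n_j(t)>N_t$. Hence
$$\mathbb P(\xi_{j,n_j(t)}\le-\delta)\le\mathbb E\sum_{s>N_t}\rho^s\le\frac{2c}3\,\mathbb E\rho^{N_t}.$$
Each round $u>cK$ explores $j$ independently with probability $c/u$, so
$$\mathbb E\rho^{N_t}\le\prod_{cK<u\le t}\Big(1-\frac3{2u}\Big)\le\prod_{cK<u\le t}\Big(\frac{u-1}u\Big)^{3/2}\le\min\Big\{1,\Big(\frac{cK}t\Big)^{3/2}\Big\}.$$
The sum of the last expression over $t$ is at most its integral over $(0,\infty)$, which is $3cK$. This case therefore contributes at most $2c^2K$. Adding the three cases proves the lemma. ∎

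### 4.2 Upper Bound for a Thompson Sampling Principal

**Theorem 4.3.** *Let $v\ge\sigma$. Under any strategies, TS satisfies*
$$\mathbb E[R(T)]\le\sum_{i\ne i^*}\Big[3B_i+\frac{54v^2(1+\ln T)}{\Delta_i}+\Delta_i\Big].$$

We first bound the expected odds that a sample falls too low. We then count upsets, and Lemma 2.2 gives the theorem.

**Lemma 4.4.** *If $W$ has variance proxy $1$ and $a>0$, then*
$$\mathbb E\,\frac{1-\Phi(W+a)}{\Phi(W+a)}\le\frac2{a^2}.$$

*Proof.* Let $M(x)=\int_0^\infty e^{-ux-u^2/2}\,du$. Completing the square gives $M(x)=\sqrt{2\pi}\,e^{x^2/2}(1-\Phi(x))$, so $(1-\Phi(x))/\Phi(x)=M(x)/M(-x)$.

Multiply the integrand of $M(x)$ by $1=\int_0^\infty(u+2r)e^{-ur-r^2}dr$ and substitute $\lambda=u+r$:
$$M(x)=\iint_{0<r<\lambda}(\lambda+r)\,e^{-\lambda x-\lambda^2/2}\,e^{rx-r^2/2}\,dr\,d\lambda\ \le\ M(-x)\int_0^\infty2\lambda e^{-\lambda x-\lambda^2/2}\,d\lambda.$$
This proves (1). Now put $x=W+a$. Since $\mathbb Ee^{-\lambda W-\lambda^2/2}\le1$, Tonelli's theorem bounds the expected odds by $\int_0^\infty2\lambda e^{-\lambda a}d\lambda=2/a^2$. ∎

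**Lemma 4.5.** *If $v\ge\sigma$, then TS is $(0,\ 6v^2(1+\ln T)/\delta^2)$-accurate at every margin $\delta$.*

*Proof.* We divide the upsets according to the winning score $\theta_k(t)$.

*Case 1: $\theta_k(t)\ge y$.* For each $s$, at most one such upset has $n_k(t-1)=s$. It requires $\xi_{k,s}+vZ_{k,t}/\sqrt s\ge\delta$ for some $t\le T$. For fixed $s$ and $t$, the left side has variance proxy $2v^2/s$. By (2) and a union bound over $t$, the expected number of these upsets is at most
$$\sum_{s\ge1}\min\{1,Te^{-s\delta^2/(4v^2)}\}\le\int_0^\infty\min\{1,Te^{-s\delta^2/(4v^2)}\}\,ds=\frac{4v^2(1+\ln T)}{\delta^2}.$$

*Case 2: $\theta_k(t)<y$, so that all scores are below $y$.* Define
$$C_t=\{m_j(t)\ge y+\delta\ \text{ and }\ \theta_l(t)<y\text{ for all }l\ne j\},\qquad A_t=\{\theta_j(t)\ge m_j(t)-\delta\}.$$
On $C_t\cap A_t$, arm $j$ is pulled. An upset in this case therefore lies in $C_t\setminus A_t$.

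Let $\mathcal G_t$ be generated by the first $t-1$ rounds, including their true rewards, and by the $Z_{l,t}$ with $l\ne j$. Then $C_t\in\mathcal G_t$ and $\mathbb P(A_t\mid\mathcal G_t)=p_{n_j(t-1)}$, where
$$p_s=\Phi\big(\sqrt s\,(\xi_{j,s}+\delta)/v\big).$$
Writing $q_s=(1-p_s)/p_s$, we get
$$\mathbb P(C_t\setminus A_t\mid\mathcal G_t)=q_{n_j(t-1)}\,\mathbb P(C_t\cap A_t\mid\mathcal G_t)\le q_{n_j(t-1)}\,\mathbb P(I_t=j\mid\mathcal G_t).$$
The expected number of these upsets is thus at most
$$\mathbb E\sum_{t=K+1}^Tq_{n_j(t-1)}\mathbb 1\{I_t=j\}\le\sum_{s=1}^T\mathbb Eq_s\le\sum_{s=1}^T\frac{2v^2}{s\delta^2}\le\frac{2v^2(1+\ln T)}{\delta^2}.$$
The middle inequality is Lemma 4.4 with $W=\sqrt s\,\xi_{j,s}/v$ and $a=\sqrt s\,\delta/v$. Adding the two cases proves the lemma. ∎

### 4.3 Lower Bounds

**Proposition 4.6.** *Suppose all arms play LSI. Under the hypotheses of Theorems 4.1 and 4.3 respectively,*
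$$\mathbb E[R(T)]\ge\min\{B/2,\ \underline\Delta T\}-\begin{cases}\underline\Delta K(c\ln T+3c^2K)&\text{for }\varepsilon\text{-Greedy},\\[2pt] \underline\Delta+\sum_{i\ne i^*}54v^2(1+\ln T)/\Delta_i&\text{for TS}.\end{cases}$$

*Proof.* Substitute Lemmas 4.2 and 4.5 into Lemma 3.5, and use $\underline\Delta\le\Delta_i$. ∎

Like FPX, we make no claim that LSI is an equilibrium for these two principals.

# Appendix

None of the regret bounds above depends on this appendix.

## A. Proof of Theorem 3.3

Continue the given history twice with the same rewards $X_{k,s}$. Arm $i$ plays LSI in the first run and an arbitrary strategy in the second. Any remaining initial pulls coincide.

The score of an arm $l\ne i$ is the same function of its pull count in both runs. A pull that does not go to $i$ goes to the best-scoring other arm. By induction, the other arms are therefore pulled in the same order in both runs.

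Suppose that before some round, $i$ has equally many pulls in the two runs. The other arms have then advanced equally far in their common order, so their scores agree. The score of $i$ is at least as high in the first run: either $i$ has not been pulled since the given history, or LSI has made $\beta_i$ as large as the budget permits. So if the second run pulls $i$, the first does too.

The difference between the two pull counts starts at $0$, changes by at most one per round, and cannot move from $0$ to $-1$. It is therefore never negative. ∎

## B. The Corrected Hypotheses Are Needed

Both examples have two arms and no budgets, and arm 2 always pays $0$. That understating the variance can cause polynomial regret is a known phenomenon (Fan and Glynn, 2021).

**Proposition B.1.** *Let arm 1 pay $\mathcal N(1,\sigma^2)$ with $\sigma>1$. Then TS with $v=1$ has regret at least $T^{1-1/\sigma^2-o(1)}$.*

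*Proof.* Put $z=\sqrt{2\ln(4T)}$. By (2), with probability at least $1-\frac14-\sum_{s\ge1}e^{-2s}>\frac12$, we have $Z_{1,t}\le z$ and $Z_{2,t}>-2\sqrt{t-2}$ for all $3\le t\le T$. Independently, $X_{1,1}\le-2-z$ with probability $\Phi(-(z+3)/\sigma)=T^{-1/\sigma^2-o(1)}$. On both events, induction gives $\theta_1(t)\le-2<\theta_2(t)$ for all $3\le t\le T$, so $R(T)=T-1$. ∎

**Proposition B.2.** *Let arm 1 pay $\mathcal N(\Delta,1)$ with $0<\Delta<1/288$. Then $\varepsilon$-Greedy with $c=36/\Delta$ has regret $\Omega(T^{1-288\Delta})$.*

*Proof.* Put $n=\lceil2c\ln T\rceil$ and $S_s=X_{1,1}+\dots+X_{1,s}$. Let $A$ be the event that $S_s<0$ for all $1\le s\le n$ and $S_n\ge-2\Delta n$.

If the mean were $-\Delta$, the walk would stay negative forever with positive probability, and $S_n/n$ would tend to $-\Delta$. The probability of $A$ would then be bounded away from zero for large $T$. The likelihood ratio of mean $\Delta$ to mean $-\Delta$ is $e^{2\Delta S_n}$, which is at least $e^{-4\Delta^2n}$ on $A$. Hence $\mathbb P(A)=\Omega(T^{-288\Delta})$.

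Independently, by Markov's inequality, arm 1 is explored fewer than $n$ times with probability at least $1/2$. On both events its observed average stays negative, so it never wins on score, and $R(T)\ge\Delta(T-n)$. ∎
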